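# Sharp Tracking Error of Decentralized Gradient Descent for Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that learns from streaming data must follow the minimizer of a temporally weighted objective using only a few iterations per sample. For decentralized gradient descent (DGD), the available guarantees for this problem contain an error floor that grows as $\kappa^{3/2}$ in the condition number $\kappa$. We determine the worst-case error under the same assumptions. Let $N$ be the number of agents, $C$ the radius of the sample minimizers, and $\rho$ the step size times the smoothness constant divided by the spectral gap. For vector parameters, uniform weights and $\rho\le1$, the worst-case floor is exactly $C\sqrt N\,\frac{\kappa+1}{2\sqrt\kappa}\,\frac{\rho}{1+\rho}$. For scalar parameters and nonnegative mixing weights it grows only logarithmically in $\kappa$, and the logarithm is necessary. For discounted weights we give upper and lower bounds that agree up to absolute constants whenever the error is nontrivial. Finally, we optimize over all step-size schedules. A pulsed schedule removes the floor under uniform weights and tracks at rate $t^{-1/2}$. In the worst case, no schedule improves on it by more than an absolute factor.

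**Index Terms:** Decentralized gradient descent, streaming data, tracking error, lower bounds, step-size schedules.

## I. Introduction

In networked estimation, control and learning, data are collected at many sites and keep arriving while the model is in use. The agents therefore pursue a moving minimizer, and they can afford only a few rounds of communication before it moves again. Their distance from that minimizer is the *tracking error* (TE).

Ul Abrar, Michelusi and Larsson [1] model the moving objective as a temporally weighted average of all past losses and analyze DGD [4] on it. Their Theorems 1 and 2 bound the TE by a transient, a drift term with coefficient $4\kappa^{3/2}C\sqrt N$, and a floor $2\rho\kappa^{3/2}C\sqrt N$. The extended version [2] treats vector parameters, windowed weights and diffusion, with the same constants for DGD. These upper bounds leave open how large the error really is, and how much of it a better choice of step sizes can remove.

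Several earlier results are close to ours. The static bias of DGD is bounded in [3], [5] and expanded to first order in [7]. Vogels, Hendrikx and Jaggi [6] already relate it to the agents' disagreement through a factor of order $\sqrt\kappa$. The location of the minimizer of a sum, including its $\sqrt\kappa$ growth, is studied in [8], [9]. For generic drift, the step-size tradeoff between bias and lag appears in [10], and the lag bound for centralized gradient descent is shown to be tight in [11]. Using several consensus rounds per gradient step is also an established idea [12], [13].

We keep the model of [1] and the fixed-point viewpoint of [1], [3], and prove three results.

1. Under uniform weights, we find the exact worst-case floor for vector parameters when $\rho\le1$. It is smaller than the bound of [1], [2] by a factor of at least $2\kappa$. For scalar parameters, the sharp dependence on $\kappa$ is $\sqrt{\min\{\kappa,N\}}$ with signed mixing weights and $\ln\min\{\kappa,N\}$ with nonnegative ones (Theorem 1).
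2. Under discounted weights, we determine the joint dependence of the error on all parameters up to absolute constants (Theorem 2).
3. We determine, up to an absolute constant, the best asymptotic error over all step-size schedules (Theorem 3). Under uniform weights it vanishes as $t^{-1/2}$, with a coefficient that decays exponentially in the iteration budget.

*Notation:* Matrices of size $N\times N$ act blockwise on stacked vectors in $\mathbb R^{Nd}$. We write $\mathbf J=\mathbf 1\mathbf 1^\top/N$, $\mathbf x^\perp=(\mathbf I-\mathbf J)\mathbf x$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean. The relation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

## II. System Model

There are $N\ge2$ agents. They communicate through a symmetric matrix $\mathbf M$ with $\mathbf M\mathbf 1=\mathbf 1$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Negative entries are allowed. Put $\mathbf W=\mathbf I-\mathbf M$ and $\Lambda=1/(1-\lambda_2)$.

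At time $t\ge1$, agent $n$ receives a loss $\ell_{n,t}:\mathbb R^d\to\mathbb R$. Given weights $a_i(t)\ge0$ with $\sum_{i\le t}a_i(t)=1$, the target is

$$\overline w_t^*=\arg\min_{w\in\mathbb R^d}\overline F_t(w),\qquad \overline F_t(w)=\frac1N\sum_{i=1}^ta_i(t)\sum_{n=1}^N\ell_{n,i}(w).$$

We measure the change in the weights by $\beta_t=\frac12\sum_{i\le t}|a_i(t)-a_i(t-1)|$ for $t\ge2$, where $a_t(t-1)=0$, and we set $\beta_1=1$. *Uniform* weights $a_i(t)=1/t$ have $\beta_t=1/t$. *Discounted* weights $a_i(t)\propto\gamma^{t-i}$, with $0<\gamma<1$, have $\beta_t=(1-\gamma)/(1-\gamma^t)$.

## III. Decentralized Gradient Descent for Streaming Data

For a stacked vector $\mathbf w=(w_1,\dots,w_N)$, let $f_t(\mathbf w)=\sum_n\ell_{n,t}(w_n)$ and $\overline f_t=\sum_ia_i(t)f_i$. Let $\overline{\mathbf w}_t^*$ consist of $N$ copies of $\overline w_t^*$. DGD obtains $\mathbf w_t$ from $\mathbf w_{t-1}$ by $E$ applications of

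$$\phi_t(\mathbf w)=\mathbf M\mathbf w-\eta\nabla\overline f_t(\mathbf w).\tag{1}$$

The step size $\eta$ is constant until Section IV-D. The performance measures are

$$\mathrm{TE}(t)=\|\mathbf w_t-\overline{\mathbf w}_t^*\|,\qquad \mathrm{ATE}=\limsup_{t\to\infty}\mathrm{TE}(t).$$

We write $\mathrm{TE}^*(t)$ and $\mathrm{ATE}^*$ for their suprema over all streams that satisfy the two assumptions below.

## IV. Tracking Error Analysis

The assumptions are those of [1], [2].

**Assumption 1.** Every $\ell_{n,t}$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** The minimizer of every $\ell_{n,t}$ has norm at most $C$.

We abbreviate

$$\kappa=\frac L\mu,\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \nu=\min\{\kappa,N\},\qquad D=C\sqrt N,\qquad \rho=\eta L\Lambda .$$

Note that $\max\{1,\sqrt\kappa/2\}\le K\le\sqrt\kappa$. We use two facts from [3].

**Lemma 1** ([3]). *(a) If $f$ is $L$-smooth and $\mu$-strongly convex, then for all $\mathbf x,\mathbf y$ there is a symmetric $\mathbf A$ with $\mu\mathbf I\preceq\mathbf A\preceq L\mathbf I$ and $\nabla f(\mathbf x)-\nabla f(\mathbf y)=\mathbf A(\mathbf x-\mathbf y)$.*

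*(b) If $0<\eta\le(1+\lambda_N)/(L+\mu)$, then $\phi_t$ is a contraction with factor $1-\eta\mu$.*

Constant step sizes are always taken in this range, and $\alpha=(1-\eta\mu)^E$. The fixed point $\widetilde{\mathbf w}_t$ of $\phi_t$ satisfies

$$\mathbf W\widetilde{\mathbf w}_t+\eta\nabla\overline f_t(\widetilde{\mathbf w}_t)=\mathbf 0.\tag{2}$$

As in [1], contraction and the triangle inequality give

$$\mathrm{TE}(t)\le\alpha^t\|\mathbf w_0-\widetilde{\mathbf w}_1\|+\sum_{i=1}^{t-1}\alpha^{t-i}\|\widetilde{\mathbf w}_{i+1}-\widetilde{\mathbf w}_i\|+\|\widetilde{\mathbf w}_t-\overline{\mathbf w}_t^*\|.\tag{3}$$

We estimate the last two terms with the following geometric form of the Kantorovich inequality.

**Lemma 2.** *If $\mathbf A$ is symmetric, $\mu\mathbf I\preceq\mathbf A\preceq L\mathbf I$ and $\mathbf x^\top\mathbf A\mathbf z\le0$, then $\max\{\|\mathbf x\|,\|\mathbf z\|\}\le K\|\mathbf x-\mathbf z\|$.*

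*Proof.* Let $\theta=(\kappa-1)/(\kappa+1)$. Since $\|\mathbf A-\frac{L+\mu}2\mathbf I\|_2\le\frac{L-\mu}2$, the hypothesis gives $\mathbf x^\top\mathbf z\le\theta\|\mathbf x\|\|\mathbf z\|$. Hence $\|\mathbf x-\mathbf z\|^2\ge(1-\theta^2)\max\{\|\mathbf x\|^2,\|\mathbf z\|^2\}$, and $1-\theta^2=K^{-2}$. ∎

**Lemma 3.** *If $\mathbf x^\top\nabla\overline f_t(\mathbf x)\le0$, then $\|\mathbf x\|\le KD$, and for some $\sigma\in[0,1]$,*

$$\|\nabla\overline f_t(\mathbf x)\|\le\sigma LD,\qquad -\mathbf x^\top\nabla\overline f_t(\mathbf x)\le\sigma(1-\sigma)LD^2.$$

The hypothesis holds at $\overline{\mathbf w}_t^*$ by optimality and at $\widetilde{\mathbf w}_t$ by (2). This lemma and the remaining results are proved in the Appendix.

### A. Bias of the fixed point

Let $\psi(\rho)=\rho/(1+\rho)$ for $\rho\le1$ and $\psi(\rho)=\min\{\sqrt\rho/2,\,2\}$ for $\rho>1$. We distinguish three settings, each with its own constants $R$, $r$ and $b$.

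| Setting | $R$ | $r$ | $b$ |
|---|---|---|---|
| (V): any $d$, any $\mathbf M$ | $K$ | $K$ | $K\psi(\rho)$ |
| (S): $d=1$, any $\mathbf M$ | $1$ | $\min\{K,1+b\}$ | $\min\{K\psi(\rho),\ \rho\sqrt\nu\}$ |
| (S+): $d=1$, $\mathbf M$ entrywise nonnegative | $1$ | $1$ | $\min\{K\psi(\rho),\ \rho(2+\ln\nu)\}$ |

Setting (S) is that of [1], and (V) is that of [2].

**Lemma 4.** *For any weights and all $t$,*

$$\|\overline{\mathbf w}_t^*\|\le RD,\qquad\|\widetilde{\mathbf w}_t\|\le rD,\qquad\|\widetilde{\mathbf w}_t-\overline{\mathbf w}_t^*\|\le bD.$$

For $d\ge2$, call the network *balanced* if $\lambda_2\ge0$ and there are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{d-1}$ with $\sum_m[\mathbf M]_{nm}\xi_m=\lambda_2\xi_n$ for all $n$. These vectors necessarily sum to zero.

When $d\ge3$, every circulant $\mathbf M$ with $\lambda_2\ge0$, such as a ring, is balanced: take the cosine and sine of a Fourier mode for $\lambda_2$. When $d=2$, an example is $\lambda_2\mathbf I+(1-\lambda_2)\mathbf J$ with $N$ even.

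**Proposition 1.** *(a) On every balanced network, some time-invariant stream has $\|\widetilde{\mathbf w}_t-\overline{\mathbf w}_t^*\|=KD\rho/(1+\rho)$.*

*(b) In each of (S) and (S+), for all $N$, $\kappa$, $\Lambda\ge36$ and $\eta\le1/(L+\mu)$, there are a network with these parameters and a time-invariant stream with $\|\widetilde{\mathbf w}_t-\overline{\mathbf w}_t^*\|\ge D\min\{1,b\}/256$.*

### B. Fixed-point tracking error

**Lemma 5.** *For any weights and all $t\ge2$,*

$$\|\widetilde{\mathbf w}_t-\widetilde{\mathbf w}_{t-1}\|\le(r+2)D\min\{2,\kappa\beta_t\},\qquad\|\overline{\mathbf w}_t^*-\overline{\mathbf w}_{t-1}^*\|\le3R\kappa D\beta_t.$$

Inserting Lemmas 4 and 5 into (3) gives

$$\mathrm{TE}(t)\le\alpha^t\|\mathbf w_0-\widetilde{\mathbf w}_1\|+(r+2)D\sum_{i=1}^{t-1}\alpha^{t-i}\min\{2,\kappa\beta_{i+1}\}+bD.\tag{4}$$

This holds for every weighting rule, including the windowed rules of [2].

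### C. Uniform and discounted weights

**Theorem 1** (uniform weights). *For all $t\ge1$,*

$$\mathrm{TE}(t)\le\alpha^t\|\mathbf w_0-\widetilde{\mathbf w}_1\|+(r+2)\kappa D\,S(t)+bD,$$

*where*

$$S(t)=\sum_{i=1}^{t-1}\frac{\alpha^{t-i}}{i+1}\le\frac{\alpha}{(1-\alpha)t}+\frac{2\alpha^2}{(1-\alpha)^3t^2}.$$

*Thus $\mathrm{ATE}^*\le bD$ on every network. On every balanced network with $\rho\le1$, equality holds:*

$$\boxed{\ \mathrm{ATE}^*=C\sqrt N\,\frac{\kappa+1}{2\sqrt\kappa}\,\frac{\eta L\Lambda}{1+\eta L\Lambda}.\ }$$

*On balanced networks with $\rho>1$, $\mathrm{ATE}^*\ge\frac8{17}bD$. On the networks of Proposition 1(b), $\min\{\mathrm{ATE}^*,D\}\asymp D\min\{1,b\}$.*

*Remark 1.* The bound behind [1, Thm. 1] has the same form, with $4\kappa^{3/2}$ in place of $(r+2)\kappa$ and $2\rho\kappa^{3/2}$ in place of $b$. Both of our coefficients are smaller for all parameter values. In (S+), they are at most $3\kappa$ and $\rho(2+\ln\kappa)$. Scalar and vector problems therefore behave differently: with nonnegative mixing weights, their worst-case floors grow as $\ln\kappa$ and $\sqrt\kappa$, respectively.

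**Theorem 2** (discounted weights). *On every network,*

$$\mathrm{ATE}^*\le bD+(r+2)D\,\frac{\alpha\min\{2,\kappa(1-\gamma)\}}{1-\alpha}.$$

*On every balanced network in (V), and on the networks of Proposition 1(b) in (S) and (S+),*

$$\min\{\mathrm{ATE}^*,RD\}\asymp D\min\Big\{R,\ b+R\,\frac{\alpha\min\{1,\kappa(1-\gamma)\}}{1-\alpha}\Big\}.\tag{5}$$

The truncation at $RD$ excludes only the uninformative range, since the constant estimate $\mathbf 0$ has error at most $RD$.

### D. Time-varying step sizes

A *schedule* assigns a step size $\eta_{t,k}\in[0,1/\mu]$ to iteration $k\in\{0,\dots,E-1\}$ of time step $t$. It is common to the agents and may depend on all problem parameters, but not on the data. This class contains every constant step size allowed by Lemma 1.

Take $\mathbf w_0=\mathbf 0$, assume $\lambda=\max\{\lambda_2,-\lambda_N\}>0$, and define

$$p=1+\Big\lceil\frac{\ln(2\kappa)}{E\ln(1/\lambda)}\Big\rceil,\qquad\Psi=\kappa D\sqrt{R\,p\,\lambda^{E-1}}.$$

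The *pulsed schedule* takes one gradient step every $p$ time steps and only mixes in between:

$$\eta_{t,0}=\min\Big\{\frac1{8L},\ \frac1\mu\sqrt{\frac{Rp\beta_t}{\lambda^{E-1}}}\Big\}\ \text{ if }t\equiv1\ (\mathrm{mod}\ p),\qquad\eta_{t,k}=0\ \text{ otherwise}.\tag{6}$$

**Theorem 3** (optimal schedules). *Let the weights be uniform, or discounted with $\gamma$ sufficiently close to $1$ given the other parameters.*

*(a) On every network, the schedule (6) satisfies*

$$\limsup_{t\to\infty}\mathrm{TE}^*(t)/\sqrt{\beta_t}\le16\,\Psi.$$

*(b) There is an absolute constant $c_0>0$ such that every schedule satisfies*

$$\limsup_{t\to\infty}\mathrm{TE}^*(t)/\sqrt{\beta_t}\ge c_0\Psi.$$

*In (V), this holds on every balanced network with $\lambda_2=\lambda$. In (S), it holds on some network for each $N\ge\kappa$ and $\lambda\in(0,1)$.*

*Remark 2.* The optimal error is thus of order $\Psi/\sqrt t$ under uniform weights and $\Psi\sqrt{1-\gamma}$ under discounting. In (V), if $\lambda=\lambda_2\ge1/2$ and $E\le\Lambda$, then

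$$\Psi\asymp D\kappa^{5/4}\sqrt{\Lambda\ln(2\kappa)/E}.$$

By (5), the best constant step size on a balanced network has error of order $D\kappa^{3/2}\sqrt{\Lambda(1-\gamma)/E}$ as $\gamma\to1$. Pulsing therefore gains a factor of order $\kappa^{1/4}/\sqrt{\ln(2\kappa)}$, and the gain becomes exponential in $E$ for large $E$. The reason is that gradients are evaluated only after the agents have nearly reached agreement.

## V. Numerical Results

The values below are evaluations of the formulas above, not simulations. The table lists upper bounds on the floor under uniform weights, divided by $\rho D$. The experiments of [1] use $\kappa=10$.

| $\kappa$ | [1], [2] | Theorem 1, (V) | Theorem 1, (S+) |
|---|---|---|---|
| $10$ | $63.2$ | $1.74$ | $1.74$ |
| $10^3$ | $6.3\times10^4$ | $15.8$ | $8.9$ |
| $10^6$ | $2\times10^9$ | $500$ | $15.8$ |

For a small example, take $N=d=2$, $\mathbf M=\mathbf J$, $\mu=1$, $L=4$, $\eta=1/8$ and $C=3$. The construction in Proposition 1(a) has local fixed points $(0,\pm1)$ and optimizer $(-3/4,0)$. Its error is $5\sqrt2/4\approx1.77$, which equals the bound of Theorem 1. The bound of [2] is $24\sqrt2\approx33.9$.

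## VI. Conclusion

We determined the worst-case tracking error of DGD on temporally weighted streams, both for constant step sizes and for the best schedule. The lower bounds concern the update (1), and do not apply to methods with auxiliary variables such as gradient tracking. Two questions remain open: the exact floor for $\rho>1$, known here within a factor $17/8$, and whether the logarithm in $\Psi$ is necessary in (S+).

## Appendix

### Proof of Lemma 3

Let $\mathbf m_i$ minimize $f_i$, so that $\|\mathbf m_i\|\le D$. By Lemma 1(a), $\nabla f_i(\mathbf x)=\mathbf A_i(\mathbf x-\mathbf m_i)$. Stack over $i\le t$:

$$\mathbf X=\big(\sqrt{a_i(t)}\,\mathbf x\big)_i,\qquad\mathbf Z=\big(\sqrt{a_i(t)}\,(\mathbf x-\mathbf m_i)\big)_i,\qquad\mathbf A=\mathrm{diag}(\mathbf A_i).$$

Then $\mathbf X^\top\mathbf A\mathbf Z=\mathbf x^\top\nabla\overline f_t(\mathbf x)\le0$ and $\|\mathbf X-\mathbf Z\|\le D$. Lemma 2 gives $\|\mathbf x\|=\|\mathbf X\|\le KD$.

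Define $\sigma=\|\mathbf A\mathbf Z\|/(LD)$. Jensen's inequality gives $\|\nabla\overline f_t(\mathbf x)\|\le\sigma LD$. Moreover,

$$\sigma^2LD^2=\|\mathbf A\mathbf Z\|^2/L\le\mathbf Z^\top\mathbf A\mathbf Z\le\mathbf x^\top\nabla\overline f_t(\mathbf x)+\sigma LD^2.$$

This is the second inequality, and it forces $\sigma\le1$. ∎

### Proof of Lemma 4

Write $\mathbf x=\widetilde{\mathbf w}_t$, $\mathbf h=\nabla\overline f_t(\mathbf x)$ and $\mathbf e=\mathbf x-\overline{\mathbf w}_t^*$.

*Setting (V).* Lemma 3 bounds both $\|\mathbf x\|$ and $\|\overline{\mathbf w}_t^*\|$ by $KD$, so $\|\mathbf e\|\le2KD$. Write $\mathbf h-\nabla\overline f_t(\overline{\mathbf w}_t^*)=\mathbf A\mathbf e$ by Lemma 1(a). Both gradients are annihilated by $\mathbf J$, so $(\mathbf J\mathbf e)^\top\mathbf A\mathbf e=0$. Lemma 2 gives

$$\|\mathbf e\|\le K\|\mathbf e^\perp\|=K\|\mathbf x^\perp\|.$$

By (2), $\|\mathbf x^\perp\|\le\eta\Lambda\|\mathbf h\|$ and $\|\mathbf x^\perp\|^2\le-\eta\Lambda\,\mathbf x^\top\mathbf h$. For $v=\|\mathbf x^\perp\|/D$, Lemma 3 therefore yields

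$$v\le\rho\sigma,\qquad v^2\le\rho\sigma(1-\sigma).$$

In particular, $v\le\min\{\rho,\sqrt\rho/2\}$. Now let $\rho\le1$. If $\sigma\le1/(1+\rho)$, the first inequality gives $v\le\rho/(1+\rho)$. Otherwise $\sigma>1/(1+\rho)\ge1/2$, and the second gives the same bound. Hence $\|\mathbf e\|\le K\psi(\rho)D$.

*Setting (S).* Every $\ell_{n,i}'$ is positive to the right of $C$ and negative to the left of $-C$, so $|\overline w_t^*|\le C$. Since $\overline f_t$ is separable, we may take $\mathbf A=\mathrm{diag}(A_n)$. Then $\mathbf 1^\top\mathbf A\mathbf e=0$ says that $\overline w_t^*=\boldsymbol\pi^\top\mathbf x$, where $\pi_n=A_n/\sum_mA_m$. We have $N\|\boldsymbol\pi\|^2\le N\max_n\pi_n\le\nu$. Therefore

$$\|\mathbf e\|^2=\|\mathbf x^\perp\|^2+N\big(\mathbf x^\top\boldsymbol\pi^\perp\big)^2\le N\|\boldsymbol\pi\|^2\|\mathbf x^\perp\|^2\le\nu\rho^2D^2.\tag{7}$$

The triangle inequality then gives $\|\mathbf x\|\le(1+b)D$.

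*Setting (S+).* If a largest entry $x_n$ exceeded $C$, then $[\mathbf W\mathbf x]_n\ge0$ and $h_n>0$, contradicting (2). The same argument for a smallest entry gives $\|\mathbf x\|_\infty\le C$.

Each entry of $\mathbf z=\mathbf x-\mathbf h/L$ is a convex combination of $x_n$ and sample minimizers, so $\|\mathbf z\|_\infty\le C$. Equation (2) reads $(\mathbf W+\eta L\mathbf I)\mathbf x=\eta L\mathbf z$, so

$$\mathbf x=\eta L\int_0^\infty e^{-\eta Ls}e^{-s\mathbf W}\mathbf z\,ds.$$

We now use the standard warm-start estimate for Markov chains. The matrix $e^{-s\mathbf W}=e^{-s}e^{s\mathbf M}$ is stochastic, $\|\boldsymbol\pi^\perp\|_1\le2$, and $\|\boldsymbol\pi^\perp\|\le\sqrt{\nu/N}$. Thus

$$|(\boldsymbol\pi^\perp)^\top e^{-s\mathbf W}\mathbf z|\le C\min\{2,\sqrt\nu\,e^{-s/\Lambda}\}.$$

Splitting the integral at $s=\frac\Lambda2\ln\nu$ gives $|\mathbf x^\top\boldsymbol\pi^\perp|\le\rho C(1+\ln\nu)$. The identity in (7) now gives $\|\mathbf e\|\le\rho D(2+\ln\nu)$. ∎

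### Proof of Lemma 5

The first step follows [1, Lemma 4]. Let $\mathbf x_t$ denote either $\widetilde{\mathbf w}_t$ or $\overline{\mathbf w}_t^*$, and let $\mathbf d=\mathbf x_t-\mathbf x_{t-1}$. The quantity $\mathbf d^\top(\nabla\overline f_t(\mathbf x_t)-\nabla\overline f_{t-1}(\mathbf x_{t-1}))$ equals $-\mathbf d^\top\mathbf W\mathbf d/\eta$ in the first case and $0$ in the second. Since it is nonpositive, strong convexity of $\overline f_{t-1}$ gives

$$\mu\|\mathbf d\|\le\|\nabla\overline f_t(\mathbf x_t)-\nabla\overline f_{t-1}(\mathbf x_t)\|.$$

The function $\overline f_t-\overline f_{t-1}$ is $\beta_t$ times a convex combination of differences $f_i-f_j$. In the notation of the proof of Lemma 3,

$$\|\nabla f_i(\mathbf x)-\nabla f_j(\mathbf x)\|=\|(\mathbf A_i-\mathbf A_j)\mathbf x-\mathbf A_i\mathbf m_i+\mathbf A_j\mathbf m_j\|\le L(\|\mathbf x\|+2D).$$

Both claims follow from Lemma 4 and the trivial bound $\|\mathbf d\|\le\|\mathbf x_t\|+\|\mathbf x_{t-1}\|$. ∎

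### Proof of Proposition 1

**(a)** Split $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$. Let $v=\rho C/(1+\rho)$, and put

$$m_n=(0,C\xi_n),\qquad x_n=(0,v\xi_n),\qquad q_n=\frac{(\sqrt\kappa,\xi_n)}{\sqrt{\kappa+1}}.\tag{8}$$

At all times, give agent $n$ the loss

$$\ell_n(w)=\frac L2\|w-m_n\|^2-\frac{L-\mu}2\big(q_n^\top(x_n-w)\big)_+^2.$$

Assumption 1 holds because $\|q_n\|=1$. The minimizer is $m_n$ because $q_n^\top(x_n-m_n)<0$. Since $\nabla\ell_n(x_n)=L(x_n-m_n)$ and $v/\Lambda=\eta L(C-v)$, the points $x_n$ solve (2).

Let $y=(\kappa-1)v/(2\sqrt\kappa)$. At $w=(-y,0)$, the first coordinate of $\nabla\ell_n$ is

$$-Ly+(L-\mu)\frac{\sqrt\kappa(\sqrt\kappa\,y+v)}{\kappa+1}=0.$$

The remaining coordinates form a multiple of $\xi_n$ whose coefficient does not depend on $n$, so they sum to zero. Hence $(-y,0)$ is the optimizer. Its distance from each $x_n$ is $\sqrt{y^2+v^2}=Kv$.

**(b)** We first reduce the claim to finding the following objects:

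- a symmetric $\mathbf W_0$ with kernel $\mathrm{span}(\mathbf 1)$ and all other eigenvalues in $[1/12,3]$, with nonpositive off-diagonal entries in (S+);
- a vector $\mathbf x$ and a number $\Theta$ with $\|\mathbf x\|_\infty\le1$, $\|\mathbf W_0\mathbf x\|_\infty\le1/\Theta$ and $b\le6\rho\Theta$;
- numbers $A_n\in[\mu,L]$ such that $w=\sum_nA_nx_n/\sum_nA_n$ satisfies $\|\mathbf x-w\mathbf 1\|^2\ge N/8$.

Given these, rescale $\mathbf W_0$ to a matrix $\mathbf W$ with smallest nonzero eigenvalue $1/\Lambda$. The scale factor is at most $12/\Lambda$. Hence $\mathbf M=\mathbf I-\mathbf W\succeq0$, the step size is admissible, and $\mathbf M$ is entrywise nonnegative in (S+).

Put $\delta=C/(3+12/(\rho\Theta))$ and $\mathbf h=-\delta\mathbf W\mathbf x/\eta$. Let $\ell_n'$ be continuous and piecewise linear, with $\ell_n'(\delta x_n)=h_n$, slope $A_n$ between $\delta x_n$ and $\delta w$, and slope $L$ elsewhere. Its zero has absolute value at most

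$$\delta|x_n|+|h_n|/L+\delta|x_n-w|\le3\delta+12\delta/(\rho\Theta)=C.$$

The fixed point is $\delta\mathbf x$ by (2). The optimizer is $\delta w$, since $\sum_n\ell_n'(\delta w)=\sum_nh_n+\delta\sum_nA_n(w-x_n)=0$. The bias is therefore at least $\delta\sqrt{N/8}\ge D\min\{1,b\}/256$. It remains to construct the objects.

*Case $\nu<8$.* Choose $\mathbf c\in\{0,\pm1\}^N$ with zero sum and at least $N/2$ nonzero entries. Take $\mathbf W_0=\mathbf I-\mathbf J$, $\mathbf x=\mathbf c$, $\Theta=1$ and $A_n=\mu$.

*Case (S), $\nu\ge8$.* Choose a set $\mathcal S$ of $\lceil N/\nu\rceil\le N/4$ agents, and choose $\mathbf c$ as above but vanishing on $\mathcal S$. Let $\mathbf s=(\mathbf 1_{\mathcal S})^\perp$. Then $\mathbf s\perp\mathbf c$ and

$$3N/(4\nu)\le\|\mathbf s\|^2\le2N/\nu.\tag{9}$$

Let $\hat{\mathbf s},\hat{\mathbf c}$ be the corresponding unit vectors. Define $\mathbf W_0$ to act as $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$ in the basis $(\hat{\mathbf s},\hat{\mathbf c})$, as zero on $\mathbf 1$, and as the identity on the orthogonal complement. Its nonzero eigenvalues lie in $[1/3,3]$.

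For $\mathbf x=\mathbf 1_{\mathcal S}+\|\mathbf s\|\hat{\mathbf c}$ we have $\mathbf W_0\mathbf x=\|\mathbf s\|\hat{\mathbf c}$, whose entries are at most $2/\sqrt\nu<1$ in absolute value. So $\Theta=\sqrt\nu/2$ works. Take $A_n=L$ on $\mathcal S$ and $A_n=\mu$ elsewhere. Then $w\ge1/2$, because $\kappa|\mathcal S|\ge N$. The entries of $\mathbf x$ outside $\mathcal S$ sum to zero, so $\|\mathbf x-w\mathbf 1\|^2\ge(N-|\mathcal S|)w^2\ge N/8$.

*Case (S+), $\nu\ge8$.* Let $m=\lfloor\log_2\nu\rfloor-2\ge\frac14\log_2\nu$. Divide the agents into levels $0,\dots,m$. For $j<m$, level $j$ has size $N_j=2^j\lfloor N/2^{m+1}\rfloor$, and level $m$ contains the rest. Then $N_0\ge N/\nu$ and $N_m\ge N/2\ge2N_{m-1}$. Writing $\bar u_j$ for the mean of $\mathbf u$ on level $j$, define

$$\mathbf u^\top\mathbf W_0\mathbf u=2\sum_{j=0}^m\ \sum_{n\in\text{level }j}(u_n-\bar u_j)^2+\sum_{j<m}N_j(\bar u_j-\bar u_{j+1})^2.$$

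Off-diagonal entries within level $j$ are at most $-2/N_j+3/(2N_j)<0$, and entries between levels are nonpositive. The last sum is at most $3\sum_jN_j\bar u_j^2$, so $\mathbf W_0\preceq3\mathbf I$.

For the spectral gap, we use the discrete Hardy argument. For $j<m$,

$$\sqrt{N_j}\,|\bar u_j-\bar u_m|\le\sum_{i=j}^{m-1}2^{-(i-j)/2}\sqrt{N_i}\,|\bar u_i-\bar u_{i+1}|.$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give $\|\mathbf u^\perp\|^2\le\|\mathbf u-\bar u_m\mathbf 1\|^2\le12\,\mathbf u^\top\mathbf W_0\mathbf u$.

Let $\mathbf x$ equal $1-j/m$ on level $j$. The entries of $m\mathbf W_0\mathbf x$ are $1$ on level $0$, $1/2$ on the intermediate levels, and $-N_{m-1}/N_m$ on level $m$. So $\Theta=m$ works. Taking $A_n=L$ on level $0$ and $A_n=\mu$ elsewhere gives $w\ge1/2$. Hence $\|\mathbf x-w\mathbf 1\|^2\ge N_m/4\ge N/8$. ∎

### Proof of Theorem 1

The upper bound is (4) with $\beta_t=1/t$. For $1\le j<t$ we have $j(t-j+1)\ge t$, so $\frac1{t-j+1}\le\frac1t+\frac{j(j-1)}{t^2}$. Multiplying by $\alpha^j$ and summing bounds $S(t)$.

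On a time-invariant stream, DGD converges to its fixed point. The lower bounds therefore follow from Proposition 1 and the inequality $\psi(\rho)\le\frac{17}8\cdot\frac\rho{1+\rho}$. ∎

### Streams with bursts

The next two proofs share a construction. Write $w=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. We define a number $Y\ge RC/8$ and *base losses* in two cases.

*Case 1: $d=1$ or $\kappa<64$.* Let $Y=C$. Every agent has base loss $\frac\mu2\|w-(Y,0)\|^2$.

*Case 2: a balanced network with $\kappa\ge64$.* Let $Y=C\sqrt\kappa/8$. Agent $n$ has base loss

$$\frac\mu2\|w\|^2+H_0\Big(\frac y{\sqrt\kappa}+\xi_n^\top z\Big),\qquad H_0'(s)=-\frac{LC}8+\frac L4\Big(s-\frac C2\Big)_+.$$

This loss satisfies Assumption 1. Its minimizer is parallel to $(\kappa^{-1/2},\xi_n)$, and there the argument $s$ of $H_0$ solves $\mu s=-(1+1/\kappa)H_0'(s)$. Since $H_0'(0)<0=H_0'(C)$, we have $0<s<C$, so Assumption 2 holds.

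In both cases, the *burst loss* with strength $\chi\in[0,(L-\mu)Y/2]$ is

$$\frac\mu2\|w\|^2+H_1(y),\qquad H_1'(y)=\chi\min\{1,2y_+/Y\}.$$

It satisfies Assumption 1 and is minimized at $0$.

At each time, either all agents receive their base loss or all receive the burst loss. Let $B_t$ be the total weight of burst samples at time $t$. Starting from $\mathbf 0$, the iterates have the form $w_n=(y,u\xi_n)$, with $u=0$ in Case 1.

Call a state *regular* if $y\ge Y/2$ whenever $\chi B_t>0$, and if $y/\sqrt\kappa+u\le C/2$ in Case 2. From a regular state, one iteration is

$$y\leftarrow y-\eta\mu(y-y_t^*),\qquad y_t^*=Y-B_t(Y+\chi/\mu),\tag{10}$$

together with $u\leftarrow(\lambda_2-\eta\mu)u+\eta(1-B_t)LC/8$ in Case 2. If $(y_t^*,0)$ is regular, it is the optimizer.

Let $y_t$ be the value of $y$ after time step $t$. Suppose a burst occupies times $t_0+1,\dots,t_0+\tau$, and all states during it are regular. Then $y_t^*$ is nonincreasing during the burst, so (10) gives

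$$y_{t_0+\tau}-y_{t_0+\tau}^*\ge\Pi\,(y_{t_0}-y_{t_0+\tau}^*),\tag{11}$$

where $\Pi$ is the product of the factors $1-\eta\mu\in[0,1]$ over the iterations of the burst.

### Proof of Theorem 2

The first claim follows from (4), since $\beta_t\to1-\gamma$. It implies the upper bound in (5), because $r\le2R$ unless $b>R$, in which case the right side of (5) is $RD$.

Proposition 1 gives a lower bound of order $D\min\{R,b\}$. This settles (V) when $\rho>1$, so assume $\rho\le1$ in (V). By contraction, the ATE does not depend on $\mathbf w_0$, and we take $\mathbf w_0=\mathbf 0$.

Set $\tau=\max\{1,\lfloor1/(2(1-\alpha))\rfloor\}$ and $B=1-\gamma^\tau$. Then

$$\alpha^\tau\ge\frac\alpha2,\qquad\tau\ge\frac1{4(1-\alpha)},\qquad B\ge\frac12\min\{1,\tau(1-\gamma)\}.$$

Write $\Delta=B(Y+\chi/\mu)$. If $B\ge1/4$, take $\chi=0$. Otherwise take the largest allowed $\chi$ with $\Delta\le Y/4$. In both cases,

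$$\Delta\ge\frac Y4\min\{1,2\kappa B\}\ge\frac Y{16}\min\Big\{1,\frac{\kappa(1-\gamma)}{1-\alpha}\Big\}.$$

Use infinitely many bursts of length $\tau$, each preceded by a run of base losses, with run lengths tending to infinity. If all runs are long enough, every state is regular, by induction on the iterations:

- By (10), $y$ stays in $[0,Y]$.
- If $\chi>0$, long runs ensure $y_t^*\ge Y/2$ for all $t$, and $y\ge Y/2$ from the first burst onward.
- In Case 2, $\eta\mu\le1/2$, so $1-|\lambda_2-\eta\mu|\ge1/(2\Lambda)$. Hence $|u|\le\rho C/4$ and $y/\sqrt\kappa+u\le3C/8$.

Along the sequence of bursts, $y_{t_0}\to Y$ and $y_{t_0+\tau}^*\to Y-\Delta$. By (11),

$$\mathrm{ATE}\ge\sqrt N\alpha^\tau\Delta\ge\frac{RD}{256}\,\alpha\min\Big\{1,\frac{\kappa(1-\gamma)}{1-\alpha}\Big\}\ge\frac{RD}{512}\min\Big\{1,\frac{\alpha\min\{1,\kappa(1-\gamma)\}}{1-\alpha}\Big\}.$$

The last step uses $\min\{1,\alpha/(1-\alpha)\}\le2\alpha$. Taking the larger of the two lower bounds proves (5). ∎

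### Proof of Theorem 3(a)

Let $t_j=1+jp$, $\eta_j=\eta_{t_j,0}$, $\mathbf z_j=\mathbf w_{t_j-1}$ and $\mathbf g_j=\nabla\overline f_{t_j}(\mathbf z_j)$. Then

$$\mathbf z_{j+1}=\mathbf M^{pE}\mathbf z_j-\eta_j\mathbf M^{pE-1}\mathbf g_j.$$

Put $y_j=\|\mathbf J\mathbf z_j-\overline{\mathbf w}_{t_j}^*\|$ and $v_j=\|\mathbf z_j^\perp\|$. Lemma 3 gives $\|\mathbf g_j\|\le L(D+y_j+v_j)$. By the choice of $p$, the number $q=\lambda^{pE-1}$ is at most $\lambda^{E-1}/(2\kappa)$.

The network mean takes a gradient step on $\overline F_{t_j}$, with a perturbation of stacked norm at most $\eta_jLv_j$. By Lemma 5, the target moves by at most $\delta_j=3R\kappa Dp\beta_{t_j}$ during the period. Thus

$$y_{j+1}\le(1-\eta_j\mu)y_j+\eta_jLv_j+\delta_j,\qquad v_{j+1}\le\tfrac12v_j+q\eta_jL(D+y_j+v_j).\tag{12}$$

Let $V_j=y_j+4\eta_jLv_j$. The steps $\eta_j$ are nonincreasing and $\eta_jL\le1/8$. Hence $4q\eta_j^2L^2\le\eta_j\mu/4$ and $\frac34+q\eta_jL\le1-\eta_j\mu/2$. It follows that

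$$V_{j+1}\le\Big(1-\frac{\eta_j\mu}2\Big)V_j+\frac{\eta_j\mu}2\Big(4\lambda^{E-1}\eta_jLD+\frac{2\delta_j}{\eta_j\mu}\Big).$$

Write $\epsilon_j=\Psi\sqrt{\beta_{t_j}}$. Under the hypothesis on the weights, for large $j$ the second term in (6) is the smaller one and $14\epsilon_j\le D$. Then $\lambda^{E-1}\eta_jLD=\epsilon_j$ and $\delta_j=3\eta_j\mu\epsilon_j$, so the last bracket equals $10\epsilon_j$.

For both weightings, $\epsilon_j/\epsilon_{j+1}=1+o(\eta_j)$ and $\sum_j\eta_j=\infty$. Dividing the recursion by $\epsilon_{j+1}$ therefore gives $\limsup V_j/\epsilon_j\le10$. In particular, $y_j\le D$ eventually. Then (12) gives $v_{j+1}\le\frac9{16}v_j+\epsilon_j$, so $\limsup v_j/\epsilon_j\le3$. Hence $\|\mathbf g_j\|\le2LD$ eventually. All these estimates are uniform over streams, since $y_0\le RD$ and $v_0=0$.

For $t_j\le t<t_{j+1}$, the error of the mean is at most $V_j+\delta_j\le V_j+\epsilon_j$. The disagreement is at most $v_j+\lambda^{E-1}\eta_j\|\mathbf g_j\|\le v_j+2\epsilon_j$. Adding these and using $\beta_{t_j}/\beta_t\to1$ gives the constant $16$. ∎

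### Proof of Theorem 3(b)

The proof shows that a small error limits the total step size, and that a small total step size cannot follow a burst.

In (S), we have $\nu=\kappa$. Take $\mathbf c$, $\mathbf s$ and $A_n$ from the proof of Proposition 1(b), and use the network $\mathbf M=\mathbf J+\lambda\boldsymbol\zeta\boldsymbol\zeta^\top$. Here $\boldsymbol\zeta=(\hat{\mathbf c}-\hat{\mathbf s})/\sqrt2$ if $\kappa\ge8$, and $\boldsymbol\zeta=\mathbf c/\|\mathbf c\|$ otherwise. In (V), let $\boldsymbol\zeta$ be any unit eigenvector for $\lambda$.

Take $T$ large and put $\beta=\beta_{2T}$. For both weightings, $T\ge1/(2\beta)$ and $\beta\le\beta_t\le2\beta$ on $[T,2T]$. Suppose that

$$\mathrm{TE}^*(t)\le\epsilon\sqrt N\quad(T\le t\le2T),\qquad\epsilon=\frac{\Psi}{2000}\sqrt{\frac\beta N}.\tag{13}$$

We derive a contradiction for all sufficiently small $\beta$, which proves the claim with $c_0=1/(2000\sqrt2)$. Below, constants in $O(\cdot)$ may depend on $\mathbf M,E,L,\mu,C$, but not on $\beta$, $T$ or the schedule. Note that $\beta=O(\epsilon^2)$, and that $\epsilon T\to\infty$ as $\beta\to0$.

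Number the iterations of time steps $T+1,\dots,2T$ by $k=0,\dots,ET-1$. Write $\eta_k$ for their step sizes and $\mathbf x_0=\mathbf w_T,\dots,\mathbf x_{ET}=\mathbf w_{2T}$ for the iterates. Let $\Gamma=\sum_k\eta_k$.

*Step 1: every step is small.* Consider the time-invariant losses $\frac\mu2\|w-(C\zeta_n,0)\|^2$, whose optimizer is $0$. The first coordinates of the iterates form a vector $u\boldsymbol\zeta$, with

$$u\leftarrow\lambda u+\eta\mu(C-u).$$

This affine map sends $0$ to $\eta\mu C$ and $C$ to $\lambda C$. So $u$ stays in $[0,C]$, and each new value is at least $\lambda u$ and at least $C\min\{\eta\mu,\lambda\}$. By (13), $C\lambda^{E-1}\min\{\eta_k\mu,\lambda\}\le\epsilon\sqrt N$. Hence $\eta_k=O(\epsilon)$.

On any stream, an iteration increases the distance $e$ to the current optimizer by at most $\eta_kL(D+e)$, by Lemma 3. Together with (13) and Lemma 5, this shows that every $\mathbf x_k$ is within $O(\epsilon)$ of the current optimizer.

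*Step 2: a stream on which disagreement moves the mean.* Let $H'(s)$ be $s$ clipped to $[-C/2,C/2]$. We use time-invariant losses that satisfy Assumption 1, have optimizer $0$, and are quadratic near $0$. Each minimizer is within $C/2$ of a point of norm at most $C/2$, so Assumption 2 holds. By Step 1, all $\mathbf x_k$ lie in the quadratic region.

In (V), take $q_n$ from (8) and

$$\ell_n(w)=\frac L2\|w-(0,C\xi_n/2)\|^2-(L-\mu)H(q_n^\top w).$$

The iterates have the form $(y_k,u_k\xi_n)$. With $\vartheta=(L-\mu)\sqrt\kappa/(\kappa+1)$,

$$u_{k+1}=\lambda u_k+\eta_k\Big(\frac{LC}2+O(\epsilon)\Big),\qquad y_{k+1}=y_k+\eta_k\Big(\vartheta u_k-\frac{2L}{\kappa+1}y_k\Big).$$

In (S), take $\ell_n(w)=\frac L2(w-Cc_n/2)^2-(L-A_n)H(w)$. Put $y_k=\mathbf 1^\top\mathbf x_k/N$, $u_k=\boldsymbol\zeta^\top\mathbf x_k/\sqrt N$ and $\mathbf a=(A_n)_n$. Then

$$\mathbf x_{k+1}^\perp=\lambda\sqrt Nu_k\boldsymbol\zeta+\eta_k\Big(\frac{LC}2\mathbf c+O(\epsilon)\Big),\qquad y_{k+1}=y_k-\frac{\eta_k}N\big(y_k\mathbf a^\top\mathbf 1+\mathbf a^\top\mathbf x_k^\perp\big).$$

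Here $\boldsymbol\zeta^\top\mathbf c\ge\sqrt N/2$, $\mathbf a^\top\mathbf c=0$ and $\mathbf a^\top\mathbf 1\le3\mu N$. For $\kappa\ge8$ and $k\ge1$, this gives $\mathbf a^\top\mathbf x_k^\perp/N=-\vartheta\lambda u_{k-1}+O(\epsilon^2)$, where now $\vartheta=(L-\mu)\|\mathbf s\|/\sqrt{2N}$.

In both settings, $|y_k|,|u_k|\le\epsilon$ when $E$ divides $k$. Also $y_{k+1}-y_k=O(\epsilon^2)$, so $|y_k|\le\epsilon+O(\epsilon^2)$ for all $k$. With $g=LC/5$, we obtain

$$u_{k+1}\ge\lambda u_k+g\eta_k.\tag{14}$$

If $\kappa\ge8$, then $\vartheta\ge\mu\sqrt\kappa/2$ in both settings, using (9) in (S), and

$$y_{k+1}-y_k\ge\eta_k(\vartheta\lambda u_{k-1}-4\mu\epsilon)\qquad(k\ge1).\tag{15}$$

*Step 3: a bound on the total step size.* Put $\omega=\lambda^E$, $\sigma_0=\epsilon/(g\lambda^{E-1})$ and $U_k=u_k+\epsilon\lambda^k$. The sequence $U_k$ is nonnegative, satisfies (14), and is at most $2\epsilon$ when $E$ divides $k$. If $s_j$ is the sum of the step sizes with $jE\le k<(j+1)E$, then

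$$U_{(j+1)E}\ge\omega U_{jE}+g\lambda^{E-1}s_j.$$

Hence $\eta_k\le2\sigma_0$ for every $k$. Summing over $j$ gives

$$\Gamma\le2\sigma_0\big(1+(1-\omega)T\big)\le4\sigma_0(1-\omega)T.\tag{16}$$

A second estimate supplies the logarithm. Let $m=\lfloor\ln\sqrt\kappa/\ln(1/\omega)\rfloor$ if $\kappa\ge8$, and $m=0$ otherwise. We claim that if $m\ge1$, then

$$\Gamma\le100\,\sigma_0T/m.\tag{17}$$

Let $\Gamma'=\Gamma-\eta_0$. Since $\sigma_0T\to\infty$, we may assume $\Gamma'\ge3/\mu$. Summing (15), and using $\epsilon\sum_k\eta_k\lambda^k=O(\epsilon^2)$, gives

$$\vartheta\sum_{k\ge1}\eta_k\lambda U_{k-1}\le3\epsilon+4\mu\epsilon\Gamma'\le5\mu\epsilon\Gamma'.$$

Call $k\ge1$ *good* if $\lambda U_{k-1}\le20\epsilon/\sqrt\kappa$. By Markov's inequality, the good step sizes sum to at least $\Gamma'/2$.

Divide the iterations into at most $2T/m$ consecutive blocks of length at most $mE$. Let $k$ be the last good index of a block. By (14) and $\omega^m\ge1/\sqrt\kappa$,

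$$\frac{20\epsilon}{\sqrt\kappa}\ge\lambda U_{k-1}\ge\frac g{\sqrt\kappa}\sum_{j\text{ in the block},\ j\le k-2}\eta_j.$$

Adding $\eta_{k-1}$ and $\eta_k$, the good step sizes in a block sum to at most $24\sigma_0$. So $\Gamma'\le96\sigma_0T/m$, which proves (17).

Let $p'=\max\{1/(1-\omega),m\}$. Then $p'\ge1$ and $p'\ge1/\ln(1/\omega)$, so $p\le2+\ln(2\kappa)/\ln(1/\omega)\le7p'$. Combining (16) and (17),

$$\Gamma\le\bar\sigma T,\qquad\bar\sigma=\frac{700\sigma_0}p=\frac{3500\,\epsilon}{LC\lambda^{E-1}p}.$$

*Step 4: a burst that the schedule cannot follow.* Let $\tau=\lfloor1/(4\mu\bar\sigma)\rfloor$, which is of order $1/\epsilon$. For small $\beta$, we have $1/(8\mu\bar\sigma)\le\tau\le T$ and $\tau\beta=O(\epsilon)$.

The times $T+1,\dots,2T$ contain at least $T/(2\tau)$ disjoint runs of length $\tau$. On one of them, say $t_0+1,\dots,t_0+\tau$, the step sizes sum to at most $2\tau\bar\sigma\le1/(2\mu)$. For this run, $\Pi\ge1/2$.

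Use the burst construction with a single burst on this run and $\chi=(L-\mu)Y/2$. The burst weight is $O(\epsilon)$ throughout, and it reaches at least $1-e^{-\tau\beta}\ge\tau\beta/2$. The optimizer therefore stays within $O(\epsilon)$ of $(Y,0)$, and by Step 1 so do the iterates. Thus all states in the run are regular.

During the run, the optimizer moves by $\Delta=B_{t_0+\tau}(\kappa+1)Y/2\ge\tau\beta\kappa Y/4$. Equations (11) and (13) give $\epsilon\ge\Pi(\Delta-\epsilon)$, so $\Delta\le3\epsilon$. Using $Y\ge RC/8$ and the value of $\bar\sigma$,

$$\epsilon^2\ge\frac{\beta\kappa^2RC^2\lambda^{E-1}p}{96\cdot8\cdot3500}>\frac{\beta\Psi^2}{2000^2N}=\epsilon^2.$$

This contradiction shows that (13) fails. ∎
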